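# A Factor-Two Diaconis–Graham Inequality for Rankings with Element Similarities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kumar and Vassilvitskii defined versions $K^*$ and $F^*$ of Kendall's tau and Spearman's footrule that account for element weights, position weights, and a metric on the elements. Their main theorem states that $F^*/3\le K^*\le 3F^*$, and they conjectured that $K^*\le F^*$.

For the measures as they defined them, we prove that $F^*/2\le K^*\le 2F^*$ for all nonnegative weights and all metrics. The left constant is optimal. We also disprove the conjecture by giving rankings for which $K^*/F^*$ tends to $3/2$. For metrics taking only the values $0$ and $1$, we prove the matching bound $K^*\le\frac32F^*$. For general metrics, the optimal right constant lies between $3/2$ and $2$; we do not determine it.

**Keywords.** Kendall tau, Spearman footrule, element similarities, partial orders, cuts

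## 1. INTRODUCTION

Two rankings can be compared by counting the pairs on which they disagree, or by adding up how far each element has moved. The first method gives Kendall's tau $K$, and the second gives Spearman's footrule $F$. Diaconis and Graham [3] proved that $K\le F\le 2K$, so little depends on the choice.

In applications such as web search, some disagreements matter more than others. Kumar and Vassilvitskii [7] therefore introduced measures $K^*$ and $F^*$ that depend on the importance of the elements, on their positions, and on a metric $D$ recording how dissimilar they are. They showed that the classical inequality survives the first two additions. With the third, their Theorem 17 states
$$\tfrac13F^*\le K^*\le 3F^*.$$
This leaves two questions.

(1) *Can the constants be improved?* The interval allowed for $K^*/F^*$ spans a factor of nine, against a factor of two in the classical case.

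(2) *Do similarities cost anything?* It is conjectured in [7] that the classical bound $K^*\le F^*$ holds for every metric.

The difficulty in both is cancellation. An element overtakes some elements and is overtaken by others, and the footrule records only the difference between the two totals. A suitable metric can make this difference vanish for almost all elements.

### 1.1 Our contributions

We show that for all nonnegative weights and every metric,
$$\tfrac12F^*\le K^*\le 2F^*$$
(Theorem 11). The left inequality is elementary and tight. The right one follows from a statement about arbitrary finite partial orders: if each comparable pair is given its weighted length in a metric, then some upward closed set cuts at least a quarter of the total length (Theorem 10).

We then show that the conjecture is false. It fails on six elements with unit weights, and no constant below $3/2$ can replace $2$ (Theorem 13). If $D$ takes only the values $0$ and $1$, so that the elements form classes of duplicates, we prove $K^*\le\frac32F^*$ (Theorem 12). Both optimal constants are thus determined for these metrics.

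These results concern the footrule of Definition 3 in [7]. The charging argument and the tightness example in [7] use a different expression. We explain the difference in Section 5.1.

## 2. RELATED WORK

The closest work is [7]. We know of no later improvement of its constants for general $D$, and of no resolution of its conjecture.

Factor-two inequalities are known for other weighted distances. Dasdan [2] treats additive element weights, and Aveni, Crippa, and Principi [1] treat weighted top-difference distances. Neither result involves a metric on the elements. Farnoud et al. [4, 5] model position and similarity through the costs of transpositions. Piek and Petrov [11] study the geometry of Kendall's tau with arbitrary pair weights.

Patel [10] proved that every finite partial order has an upward closed set that cuts at least half of the comparable pairs. Theorem 10 is a metric counterpart of this result.

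Several of our tools have classical sources. Optimizing vertex weights over a simplex goes back to Motzkin and Straus [9]. Averaging the triangle inequality over a third point is standard in work on metric cuts; see [6]. Lemmas 6 and 7 are an ordered, fractional analogue of Lovász's partition of a graph into parts of bounded degree [8]. The two types of pairs in Theorem 12, and the case distinction in Lemma 14, adapt the two types of inversions of Diaconis and Graham [3]. The only outside result used in the proofs is Brouwer's theorem that a continuous map of a cube into itself has a fixed point.

## 3. BASIC DEFINITIONS

Let $[n]=\{1,\dots,n\}$ and let $\sigma(i)$ be the rank of element $i$ under $\sigma\in S_n$. We label the elements so that the other ranking is the identity. A *metric* $D$ is symmetric and nonnegative, vanishes on the diagonal, and satisfies the triangle inequality. Distinct elements may be at distance zero. If none are, we call $D$ *positive*. We write $x^+=\max(x,0)$.

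### 3.1 The generalized distances

In [7], element $i$ has an element weight $w_i$ and a position weight $\bar p_i(\sigma)$, the average cost of the adjacent swaps between its two positions. These enter only through the product $v_i=w_i\bar p_i(\sigma)$. We consider one permutation at a time, so we let $v_1,\dots,v_n$ be arbitrary nonnegative numbers.

**Definition 1** ([7, Definitions 2 and 3]).
$$K^*(\sigma)=\sum_{i<j:\ \sigma(i)>\sigma(j)}v_iv_jD_{ij},\qquad
F^*(\sigma)=\sum_i v_i\Bigg|\sum_{j\le i}v_jD_{ij}-\sum_{j:\ \sigma(j)\le\sigma(i)}v_jD_{ij}\Bigg|.$$

The footrule is symmetrized in [7] by averaging over an exchange of the two rankings. With weights and distances attached to the elements, this exchange only changes the sign inside each absolute value, so it leaves $F^*$ unchanged.

### 3.2 Partial orders

The *inversion order* of $\sigma$ has $i\prec j$ when $i<j$ and $\sigma(i)>\sigma(j)$. This relation is transitive, and we need nothing else about it.

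Let $(P,\prec)$ be any finite strict partial order, with weights $v\ge0$ and a metric $D$. Write ${\uparrow}i=\{j:i\prec j\}$ and ${\downarrow}i=\{j:j\prec i\}$, and put
$$v(S)=\sum_{j\in S}v_j,\qquad D(i,S)=\sum_{j\in S}v_jD_{ij},\qquad U_i=D(i,{\uparrow}i),\qquad L_i=D(i,{\downarrow}i).$$
The *length* of a pair $i\prec j$ is $f_{ij}=v_iv_jD_{ij}$. Let $f(S,T)$ be the total length of the pairs $i\prec j$ with $i\in S$ and $j\in T$. Define
$$K=f(P,P),\qquad F=\sum_i v_i\,|U_i-L_i|.$$

### 3.3 Cuts

A set $J$ is an *up-set* if $i\in J$ and $i\prec j$ imply $j\in J$. *Down-sets* are defined dually. A function $\psi$ is *increasing* if $i\prec j$ implies $\psi_i\le\psi_j$, and *decreasing* if $-\psi$ is increasing.

A nonnegative increasing function is a nonnegative combination of the indicators of its upper level sets. These sets are up-sets, and the coefficients sum to the maximum of the function. We call this the *level decomposition*.

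For $\psi:P\to\mathbb R$, let
$$\Delta(\psi)=\sum_{i\prec j}f_{ij}(\psi_j-\psi_i)=\sum_i v_i\psi_i(L_i-U_i).\tag{1}$$
The *cut* of an up-set $J$ is $\Delta(1_J)=f(P\setminus J,J)$. Let $C$ be the largest cut of an up-set, and call the up-sets attaining it *optimal*.

## 4. PROPERTIES

### 4.1 Basic characteristics

We begin by passing from rankings to partial orders.

**Lemma 2.** *For the inversion order of $\sigma$, we have $K=K^*(\sigma)$ and $F=F^*(\sigma)$.*

*Proof.* The first identity is immediate. In the $i$th term of $F^*$, the elements that precede $i$ in both rankings cancel. What remains of the first inner sum is $L_i$, and what remains of the second is $U_i$. ∎

**Lemma 3.** *We have*
$$\sum_i v_i(U_i-L_i)^+=\sum_i v_i(L_i-U_i)^+=F/2,\tag{2}$$
$$2K=F+2\sum_i v_i\min(U_i,L_i),\tag{3}$$
*and $2C\le F\le2K$. Moreover, $\Delta(\psi)\le C$ for every increasing $\psi:P\to[0,1]$.*

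*Proof.* Both identities follow from $\sum_i v_iU_i=\sum_i v_iL_i=K$. Equations (1) and (2) give $C\le F/2$, and (3) gives $F\le2K$. The last assertion follows from the level decomposition, since $C\ge0$. ∎

Our goal is $K\le4C$. We will show that the weights can always be reduced so that $K$ falls at most four times as fast as $C$. The main case is the one in which several up-sets are optimal.

### 4.2 Optimal cuts

Call an instance *nondegenerate* if $P$ is nonempty, all weights are positive, $D$ is positive, and every element is comparable to another. We assume this throughout Section 4.2.

Since $\Delta$ is linear and $1_{J\cup J'}+1_{J\cap J'}=1_J+1_{J'}$, unions and intersections of optimal up-sets are optimal. Hence there is a partition $P=A\cup M\cup B$ in which $B$ is the smallest optimal up-set and $M\cup B$ is the largest. Comparing their cuts gives
$$f(A,M)=f(M,B)=C-f(A,B)=:\pi.\tag{4}$$
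We will prove that $f(M,M)\le\pi$.

For $j\in M$, let
$$\alpha_j=v(A\cap{\downarrow}j),\qquad\beta_j=v(B\cap{\uparrow}j).$$
On $M$, the function $\alpha$ is increasing and $\beta$ is decreasing. Reversing the order exchanges $A$ with $B$ and $\alpha$ with $\beta$.

**Lemma 4.** *If $\psi$ vanishes outside $M$ and is increasing on $M$, then $\Delta(\psi)\le0$. Also, $\alpha_j,\beta_j>0$ for all $j\in M$.*

*Proof.* We have $\Delta(1_M)=C-C=0$. After adding a multiple of $1_M$ and rescaling, we may therefore assume $0\le\psi\le1$. Then $\psi+1_B$ is increasing on $P$, and Lemma 3 gives $\Delta(\psi)+C\le C$.

Given $j\in M$, choose a minimal element $m$ of $M$ with $m\preceq j$. Taking $\psi=-1_{\{m\}}$ gives $U_m\le L_m$. Nondegeneracy gives $U_m+L_m>0$, so $L_m>0$. Thus $m$ has a predecessor, which must lie in $A$, and $\alpha_j>0$. The proof for $\beta_j$ is dual. ∎

The next lemma says that two completely comparable parts of $M$ cannot be heavy relative to $\alpha$ and $\beta$.

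**Lemma 5.** *Let $X$ be a nonempty down-set of $M$ and $Y$ a nonempty up-set of $M$, with $x\prec y$ for all $x\in X$ and $y\in Y$. Let $g:Y\to(0,\infty)$ be decreasing, with $\sum_{y\in Y}v_y/g_y\ge1$. Then some $x\in X$ and $y\in Y$ satisfy*
$$g_y+v(X)\le\alpha_x+\beta_y.$$

*Proof.* Multiplying $g$ by a constant that is at least $1$, we may assume $\sum_Y v_y/g_y=1$. Put
$$\mu_{xy}=\frac{v_x}{v(X)}\cdot\frac{v_y}{g_y}.$$
Let $\psi$ equal $-1/v(X)$ on $X$, $1/g$ on $Y$, and $0$ elsewhere. It is increasing on $M$, so $\Delta(\psi)\le0$. We bound the terms of the first sum in (1) from below.

Every pair inside $M$ contributes a nonnegative amount. A pair $(x,y)\in X\times Y$ contributes $\mu_{xy}D_{xy}(g_y+v(X))$.

For $a\in A$, the pairs containing $a$ contribute
$$v_a\sum_{x,y}\mu_{xy}\big(1_{a\prec y}D_{ay}-1_{a\prec x}D_{ax}\big)\ \ge\ -v_a\sum_{x,y}\mu_{xy}1_{a\prec x}D_{xy}.$$
Here we used the triangle inequality and the fact that $a\prec x$ implies $a\prec y$. Similarly, for $q\in B$, the pairs containing $q$ contribute
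$$v_q\sum_{x,y}\mu_{xy}\big(1_{x\prec q}D_{xq}-1_{y\prec q}D_{yq}\big)\ \ge\ -v_q\sum_{x,y}\mu_{xy}1_{y\prec q}D_{xy}.$$
Pairs with no endpoint in $M$ contribute zero. Summing, we obtain
$$0\ \ge\ \sum_{x,y}\mu_{xy}D_{xy}\big(g_y+v(X)-\alpha_x-\beta_y\big).$$
Every $\mu_{xy}D_{xy}$ is positive, so the lemma follows. ∎

We now split $M$ fractionally into a lower and an upper part. Element $j$ puts a fraction $b_j$ in the upper part and $r_j=1-b_j$ in the lower part. Pairs within the lower part will be charged to pairs that meet $B$, and pairs within the upper part to pairs that meet $A$.

For a function $\varphi$ on $M$, write $\langle\varphi,S\rangle=\sum_{j\in S\cap M}v_j\varphi_j$. Given $b\in[0,1]^M$, define
$$d_j=r_j\big(\alpha_j-\langle b,{\uparrow}j\rangle\big),\qquad e_j=b_j\big(\beta_j-\langle r,{\downarrow}j\rangle\big).$$

**Lemma 6.** *There is $b\in[0,1]^M$ with the following three properties:*

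(a) *$b_ir_k=0$ whenever $i\prec k$ in $M$;*

(b) *$\langle d,J\rangle\le\langle e^+,J\rangle$ for every up-set $J$ of $M$;*

(c) *$\langle e,I\rangle\le\langle d^+,I\rangle$ for every down-set $I$ of $M$.*

*Proof.* All elements in this proof belong to $M$. Fix $T>0$. Regard $z_{ik}=Tb_ir_k$ as a flow from $i$ to $k$ on each pair $i\prec k$, and put
$$h_j(b)=v_j(d_j-e_j)+\sum_{i\prec j}z_{ij}-\sum_{k\succ j}z_{jk}.$$
The map with coordinates $\min\{1,\max\{0,b_j+h_j(b)\}\}$ is continuous on $[0,1]^M$, so it has a fixed point. At that point, $h_j\le0$ whenever $r_j>0$, and $h_j\ge0$ whenever $b_j>0$.

Let $J$ be an up-set and $J_0=\{j\in J:r_j>0\}$. No flow leaves $J_0$. Summing $h_j\le0$ over $J_0$ therefore gives
$$\langle d,J\rangle=\langle d,J_0\rangle\le\langle e,J_0\rangle\le\langle e^+,J\rangle,$$
which is (b).

Let $I$ be a down-set and $I_0=\{j\in I:b_j>0\}$. No flow enters $I_0$. Summing $h_j\ge0$ over $I_0$ gives
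$$0\le(\text{flow leaving }I_0)\le\langle d-e,I_0\rangle.\tag{5}$$
Since $e$ vanishes on $I\setminus I_0$, this proves (c).

Finally, suppose $z_{ik}>0$ and take $I=\{j\in M:j\preceq i\}$. The flow $z_{ik}$ leaves $I_0$, and the right side of (5) is bounded independently of $b$ and $T$. Hence $b_ir_k=O(1/T)$. Any limit point of these fixed points as $T\to\infty$ satisfies (a), and it satisfies (b) and (c) by continuity. ∎

Fix such a $b$. The three properties are preserved if we reverse the order and exchange $b$ with $r$. For $j\in M$ and $S\subseteq P$, put
$$\ell_j=v(M\cap{\downarrow}j),\qquad\xi(S)=\langle r/\beta,S\rangle.$$
The following bound ensures that no pair is overcharged.

**Lemma 7.** *For every $j\in M$,*
$$r_j\ell_j/\beta_j+\xi({\uparrow}j)\le r_j.$$

*Proof.* If $r_j=0$, then (a) gives $\xi({\uparrow}j)=0$ and we are done. Assume $r_j>0$. By (a), $r=1$ on $M\cap{\downarrow}j$. Put $t=1-\ell_j/\beta_j$.

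We first show that every up-set $J$ of $M$ contained in $\{j\}\cup{\uparrow}j$ satisfies
$$\alpha_j\,\xi(J)\le\max\{t,\xi(J)\}\,\langle b,J\rangle.\tag{6}$$
The function $1_J/\beta$ is increasing on $M$. Its level decomposition and (b) give
$$\langle d/\beta,J\rangle\le\langle e^+/\beta,J\rangle.$$
For $y\in J$, let $\xi_y=\xi(J\cap{\downarrow}y)$. Since $\alpha\ge\alpha_j$ on $J$, exchanging the order of summation yields
$$\langle d/\beta,J\rangle\ge\alpha_j\xi(J)-\sum_{y\in J}v_yb_y\xi_y.$$
The predecessors of $y\in J$ include the disjoint sets $M\cap{\downarrow}j$ and $J\cap{\downarrow}y$. Since $\beta$ is decreasing, it follows that $\langle r,{\downarrow}y\rangle/\beta_y\ge\ell_j/\beta_j+\xi_y$. Thus $e_y^+/\beta_y\le b_y(t-\xi_y)^+$. Combining these estimates gives
$$\alpha_j\xi(J)\le\sum_{y\in J}v_yb_y\max\{t,\xi_y\},$$
and (6) follows because $\xi_y\le\xi(J)$.

Next we show that $t>0$. Otherwise $\ell_j\ge\beta_j>0$, so $X=M\cap{\downarrow}j$ is nonempty. Let $Y=\{y\in M:y\succeq j\}$. As $r_j>0$, we have $\xi(Y)>0$, and (6) gives $v(Y)>\langle b,Y\rangle\ge\alpha_j$. But Lemma 5 with the constant function $g=v(Y)$ gives $v(Y)+\ell_j\le\alpha_j+\beta_j$, a contradiction.

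If $r_j<1$, then (a) gives $\xi({\uparrow}j)=0$, and the lemma follows from $t>0$.

It remains to treat $r_j=1$. Let $Y=M\cap{\uparrow}j$ and $s=\xi(Y)$. We must show $s\le t$, so suppose $s>t$. Then $s>0$ and $Y$ is nonempty. By (6),
$$\langle b,J\rangle\ge\frac{\alpha_j}{s}\,\xi(J)\qquad\text{for every up-set }J\subseteq Y\text{ of }M.$$
Let $g_y=\alpha_j+s\beta_y$, a decreasing function on $Y$. Applying the last inequality to the level decomposition of $1/g$ gives
$$\sum_{y\in Y}\frac{v_y}{g_y}=\sum_{y\in Y}\frac{v_y(b_y+r_y)}{g_y}\ \ge\ \sum_{y\in Y}\frac{v_yr_y}{g_y}\Big(\frac{\alpha_j}{s\beta_y}+1\Big)=\sum_{y\in Y}\frac{v_yr_y}{s\beta_y}=1.$$
Now apply Lemma 5 with $X=\{x\in M:x\preceq j\}$. It gives $y\in Y$ with $\alpha_j+s\beta_y+\ell_j\le\alpha_j+\beta_y$. Hence $s\le1-\ell_j/\beta_y\le t$, a contradiction. ∎

We can now carry out the charging.

**Lemma 8.** $f(M,M)\le\pi$.

*Proof.* In this proof $i,j$ range over $M$, $a$ over $A$, and $q$ over $B$. For $i\prec j$, averaging the triangle inequality over $B\cap{\uparrow}j$ gives
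$$D_{ij}\le\frac1{\beta_j}\sum_{q\succ j}v_q(D_{iq}+D_{jq}).$$
Every such $q$ also lies above $i$. Multiply by $v_iv_jr_j$ and sum over the pairs $i\prec j$.

In the resulting sum, a length $f_{jq}$ receives the coefficient $r_j\ell_j/\beta_j$ from pairs whose upper element is $j$. It receives at most $\xi({\uparrow}j)$ from pairs whose lower element is $j$. Lemma 7 therefore gives the first of the inequalities
$$\sum_{i\prec j}f_{ij}r_j\le\sum_{j\prec q}f_{jq}r_j,\qquad\sum_{i\prec j}f_{ij}b_i\le\sum_{a\prec j}f_{aj}b_j.$$
The second follows by reversing the order.

Extend $b$ by zero outside $M$. By (a), the function $b+1_B$ is increasing on $P$. Using $1=(b_j-b_i)+r_j+b_i$, we obtain
$$f(M,M)\le\sum_{i\prec j}f_{ij}(b_j-b_i)+\sum_{j\prec q}f_{jq}r_j+\sum_{a\prec j}f_{aj}b_j=\Delta(b+1_B)-f(A,B).$$
By Lemma 3 and (4), the right side is at most $\pi$. ∎

### 4.3 Equivalence

We now fix the order and the metric, and view $G=K-4C$ as a function of the weights. It is continuous and homogeneous of degree two.

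**Lemma 9.** *In a nondegenerate instance with weights $v$, there are weights $v'\ge0$ with $v'(P)<v(P)$ and $G(v')\ge G(v)$.*

*Proof.* There are finitely many up-sets. So if $v'$ is close enough to $v$, every up-set optimal for $v'$ is also optimal for $v$. We take $\varepsilon>0$ small enough for this to apply below.

Suppose $M\ne\emptyset$, and multiply the weights in $M$ by $1-\varepsilon$. By (4) and Lemma 8, $K$ decreases by
$$2\varepsilon\pi+(2\varepsilon-\varepsilon^2)f(M,M)\le4\varepsilon\pi.$$
An optimal up-set contains $B$ and is disjoint from $A$. Its cut consists of the pairs from $A$ to $B$, together with pairs of total length $\pi$ that have an endpoint in $M$. Every such cut decreases by at least $\varepsilon\pi$, and hence so does $C$. Thus $G$ does not decrease.

Suppose instead that $M=\emptyset$, so that $B$ is the only optimal up-set. Nondegeneracy gives $C>0$, so $A\ne\emptyset$. Let $j$ be maximal in $A$. Then ${\uparrow}j\subseteq B$ and $B\cup\{j\}$ is an up-set, so (1) gives $L_j\le U_j$. Subtract $\varepsilon$ from $v_j$. Then $K$ decreases by $\varepsilon(U_j+L_j)\le2\varepsilon U_j$, while $C$ decreases by $\varepsilon U_j$. Again $G$ does not decrease. ∎

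**Theorem 10.** *For every finite partial order, all nonnegative weights, and every metric, $K\le4C$.*

*Proof.* Adding $\varepsilon>0$ to all off-diagonal distances gives a positive metric. By continuity, we may therefore assume that $D$ is positive.

Suppose the claim fails. Then $G$ has a positive maximum $\gamma$ on the simplex $\{v\ge0:v(P)=1\}$, attained at some $v$. Delete the elements of weight zero. This changes neither $K$ nor $C$ for weights supported on the remaining elements, because the up-sets of an induced order are exactly the restrictions of the original up-sets.

If some remaining element is comparable to no other, setting its weight to zero leaves $G$ unchanged. Otherwise Lemma 9 applies. In both cases we obtain weights $v'$ of total $s<1$ with $G(v')\ge\gamma$. Then $s>0$ and $G(v'/s)\ge\gamma/s^2>\gamma$, contradicting the choice of $\gamma$. ∎

The main theorem follows.

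**Theorem 11 (Factor-two inequality).** *For every $\sigma\in S_n$, all nonnegative element and position weights, and every metric $D$,*
$$\tfrac12F^*(\sigma)\le K^*(\sigma)\le2F^*(\sigma).$$

*Proof.* Lemma 3 and Theorem 10 give $F/2\le K\le4C\le2F$. Now apply Lemma 2. ∎

### 4.4 Tightness

For metrics that record only whether two elements are duplicates, a local argument gives a better constant.

**Theorem 12.** *If the metric $D$ takes only the values $0$ and $1$, then $K^*(\sigma)\le\frac32F^*(\sigma)$ for every $\sigma$ and all nonnegative weights.*

*Proof.* We single out two types of pairs $i\prec j$. A pair may have both types or neither.

(1) Type I: $D(i,{\uparrow}j)\ge L_i$.

(2) Type II: $D(j,{\downarrow}i)\ge U_j$.

Fix $i$, and let $S$ be the set of $j$ for which $(i,j)$ has type I. If $S$ is nonempty, choose $j$ maximal in $S$. Then $S$ and ${\uparrow}j$ are disjoint subsets of ${\uparrow}i$, so
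$$D(i,S)\le U_i-D(i,{\uparrow}j)\le U_i-L_i.$$
By (2), the type I pairs have total length at most $F/2$. Dually, so do the type II pairs.

Now fix $j$. Divide the elements $i\prec j$ with $D_{ij}=1$ into the set $H$ of those for which $(i,j)$ has type I, and the rest $X$. Divide the elements $k\succ j$ with $D_{jk}=1$ into the set $H'$ of those for which $(j,k)$ has type II, and the rest $Y$. Thus $L_j=v(H)+v(X)$ and $U_j=v(H')+v(Y)$. We claim that
$$\min(U_j,L_j)\le v(H)+v(H').\tag{7}$$
This is clear if $X$ or $Y$ is empty, so assume that neither is.

For $i\in X$ and $k\in Y$ we have $D(i,{\uparrow}j)<D(i,{\downarrow}i)$ and $D(k,{\downarrow}j)<D(k,{\uparrow}k)$. Adding and rearranging gives
$$D(i,{\uparrow}j\setminus{\uparrow}k)+D(k,{\downarrow}j\setminus{\downarrow}i)<\sum_{a\prec i}v_a(D_{ia}-D_{ka})+\sum_{q\succ k}v_q(D_{kq}-D_{iq}).\tag{8}$$
If $D_{ik}=0$, the right side vanishes, which is impossible. So $D=1$ on $X\times Y$.

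Take $i$ minimal in $X$ and $k$ maximal in $Y$. The left side of (8) is then at least $v(Y)+v(X)$. On the right, elements at distance zero from $j$ contribute nothing. Every other element in those sums lies in $H\cup H'$ and contributes at most its weight. Hence $v(X)+v(Y)<v(H)+v(H')$, so $U_j+L_j<2(v(H)+v(H'))$. This proves (7).

Multiply (7) by $v_j$ and sum over $j$. The right side becomes the total length of the type I pairs plus that of the type II pairs, which is at most $F$. Now (3) gives $2K\le3F$, and Lemma 2 completes the proof. ∎

**Theorem 13.** *With unit weights and metrics taking only the values $0$ and $1$, the ratio $K^*/F^*$ attains $1/2$ and comes arbitrarily close to $3/2$. In particular, the inequality $K^*\le F^*$ is false in general.*

*Proof.* For $n=2$, swapping two elements at distance $1$ gives $K^*=1$ and $F^*=2$.

For the other extreme, let $n=2N+2$. Let $\sigma$ exchange $1$ with $n$, and $2t$ with $2t+1$ for $t=1,\dots,N$. Set $D_{ij}=1$ if $i$ and $j$ have different parity, and $D_{ij}=0$ otherwise. The inversions of nonzero length are $(1,n)$ and, for each $t$,
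$$(1,2t),\qquad(2t,2t+1),\qquad(2t+1,n).$$
So $K^*=3N+1$. Every element other than $1$ and $n$ has $U_i=L_i=1$. The two remaining elements contribute $N+1$ each, so $F^*=2N+2$. Let $N\to\infty$. ∎

For $N=2$ this gives $\sigma=(6,3,2,5,4,1)$, with $K^*=7$ and $F^*=6$. By continuity, ratios arbitrarily close to $3/2$ also occur for positive metrics.

## 5. DISCUSSION

### 5.1 A second form of the footrule

An example with $F^*=3K^*$ is reported in [7], which may seem to contradict Theorem 11. The example compares $[abc]$ with $[bca]$ and evaluates the footrule as $D_{ab}+D_{ac}+D_{bc}+D_{ca}$. Definition 1 gives $2D_{ab}+2D_{ac}$ instead.

The former value arises if each element $i$ pays $D_{ij}$ for every $j$ whose new position lies in the closed interval $I_i$ with endpoints $i$ and $\sigma(i)$. The charging argument in [7] also counts terms of this kind. For unit weights, symmetrizing this expression over the two rankings gives
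$$\widetilde F(\sigma)=\frac12\sum_{i,j}D_{ij}\big(1_{\sigma(j)\in I_i}+1_{j\in I_i}\big).$$
This expression involves no cancellation, and the conjectured inequality does hold for it.

**Lemma 14.** *For unit weights, every $\sigma$, and every metric, $K^*(\sigma)\le\widetilde F(\sigma)$.*

*Proof.* Let $i<j$ and $\sigma(j)<\sigma(i)$. If $j\le\sigma(i)$, then $j\in I_i$; otherwise $\sigma(i)\in I_j$. If $i\le\sigma(j)$, then $\sigma(j)\in I_i$; otherwise $i\in I_j$. So at least two of the four indicators attached to $\{i,j\}$ equal $1$. ∎

### 5.2 Rank aggregation

Given several rankings, one may seek a ranking that minimizes the total distance to them. By Theorem 11, a minimizer for either of $K^*$ and $F^*$ is within a factor of $4$ of optimal for the other. The constants stated in [7] give a factor of $9$. For metrics taking only the values $0$ and $1$, Theorem 12 lowers the factor to $3$.

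## 6. CONCLUSIONS

The generalized Kendall and footrule distances of Definition 1 are within a factor of two of each other for all nonnegative weights and all metrics. Similarities do have a cost, since the classical bound $K\le F$ can fail by a factor approaching $3/2$. That factor is exact for metrics taking only the values $0$ and $1$. Whether $K^*\le\frac32F^*$ holds for every metric remains open.
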